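# A Spectral Criterion for the Inseparability of Reachability and Observability of Nonuniformly Sampled Discrete Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Real minimal linear SISO systems of order $n\ge2$ are considered, with impulse inputs applied and outputs read at the same instants. For any fixed number $N\ge n$ of instants, reachability and observability are shown to be equivalent for all sampling sequences if and only if the spectrum is real or symmetric about a vertical line. This follows from a rigidity theorem: if some pole is nonreal, the pathological sequences determine the $n$ poles up to a real shift. For $n$-step control through a zero-order hold, the equivalence survives only for real spectra. Finally, the reachability and observability ranks under impulse inputs bound each other by a cubic polynomial that is independent of the order and of the sequence, and no such linear bound exists.

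## 1 Introduction

Under uniform sampling, a minimal SISO system loses reachability at exactly the periods at which it loses observability [10]. Fúster-Sabater [6], following work with Guillén [7], proposed one determinant as a test for both properties under nonuniform sampling, and concluded that they remain inseparable.

The duality behind that conclusion reverses time. In [7] the inputs act at $t_0,\dots,t_{n-1}$, whereas the outputs are read at the mirrored instants $t_{n-1}-t_j$. With this convention the joint test is correct, and for a uniform sequence the mirroring changes nothing. If one nonuniform clock drives both input and output, however, two different determinants appear. Section 3 gives a third-order example in which only one of them vanishes. This note asks which systems do have inseparable reachability and observability, and how far apart the two can be for the others.

Other work on nonuniform sampling, such as [9], [11], [15], [16], supplies sequences that preserve these properties. To my knowledge it does not address either question. The closest mathematical results concern generalized Vandermonde determinants with integer exponents. Their factorization is known in one variable [4], [13] and in several [3], and Rajan [13] recovers the exponents from the nontrivial factor. Here the exponents are complex and may be repeated, and they are recovered from an arbitrarily small piece of the *real* zero set, away from aliasing.

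Section 2 answers the first question completely. Section 3 gives upper and lower bounds for the second.

## 2 A Spectral Criterion for Inseparability

### 2.1 Model Description

Let

$$\dot X(t)=AX(t)+bu(t),\qquad y(t)=cX(t)\tag{1}$$

be a real minimal SISO realization of order $n\ge2$, with characteristic polynomial $p$. Its characteristic modes $\varphi_1,\dots,\varphi_n$ are the functions $t^he^{\lambda t}$, where $\lambda$ is a root of $p$ and $h\ge0$ is less than its multiplicity. Write $E_p$ for their complex span and $\varphi(t)$ for the column $(\varphi_i(t))$. The modes are independent, so the vectors $\varphi(t)$, $t\in\mathbb R$, span $\mathbb C^n$.

For a sampling sequence $T=\{t_1<\dots<t_N\}$, put

$$\rho_p(T)=\operatorname{rank}[\varphi(t_1),\dots,\varphi(t_N)],\qquad 
\Delta_p(t_1,\dots,t_n)=\det[\varphi_i(t_j)].$$

A sequence of $N\ge n$ instants is *pathological* for $p$ if $\rho_p(T)<n$, that is, if a nonzero element of $E_p$ vanishes on it.

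Impulses are applied and outputs are read at the instants of $T$. With any final time $t_f>t_N$, the reachability and observability ranks are

$$r_R=\operatorname{rank}\,[e^{A(t_f-t_j)}b]_{j},\qquad r_O=\operatorname{rank}\,[ce^{At_j}]_{j}.$$

The sequence is called *reachable* if $r_R=n$ and *observable* if $r_O=n$. By minimality, $x\mapsto ce^{At}x$ and $w\mapsto w'e^{At}b$ are isomorphisms from $\mathbb C^n$ onto $E_p$. Hence

$$r_O=\rho_p(T),\qquad r_R=\rho_p(-T)=\rho_{p^*}(T),\qquad p^*(s)=(-1)^np(-s).\tag{2}$$

Three kinds of spectrum play a special role.

- *Real spectrum.* A nonzero element of $E_p$ then has at most $n-1$ real zeros [12, Part V, Problem 75]. Thus $\rho_p(T)=\min(n,N)$.
- *Symmetric spectrum.* A *shift* of $p$ is a polynomial $q(s)=p(s-a)$ with $a$ real. For it, $E_q=e^{at}E_p$ and so $\rho_q=\rho_p$. Call $p$ symmetric if $p^*$ is a shift of $p$. Since $p$ is real, this means that its roots, with multiplicities, are invariant under reflection in a vertical line.
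- *Harmonic spectrum.* The roots are $\lambda_1+\mathrm ik\omega$ for $k=0,\dots,n-1$, with $\omega>0$. Such a $p$ is symmetric. By Vandermonde's formula, $\rho_p(T)$ is the smaller of $n$ and the number of classes of $T$ modulo the *period* $2\pi/\omega$.

Two instants $t,t'$ are *aliased* for $p$ if $\varphi(t)$ and $\varphi(t')$ are proportional. Comparing components, this happens exactly when $t=t'$, or when the roots are simple and $e^{\lambda(t-t')}$ is the same for all of them. Aliasing is a closed condition, and it is the same for $p$ and $p^*$.

### 2.2 The Factorization Problem

Let $G\subset\mathbb C$ be a nonzero finitely generated additive group containing the roots of the polynomials under discussion. Let $\mu_1,\dots,\mu_g$ be a basis of $G$, and put

$$R_n=\mathbb C[\,t_j,\ e^{\pm\mu_kt_j}:\ j\le n,\ k\le g\,].$$

The $n(g+1)$ functions $t_j$, $e^{\mu_kt_j}$ are algebraically independent. So $R_n$ is the coordinate ring of $Y^n$, where $Y=\mathbb C\times(\mathbb C^*)^g$. It is a unique factorization domain, and its units are the functions $Ce^{\ell\cdot t}$ with $C\neq0$ and $\ell\in G^n$. The sign $\sim$ denotes equality up to a unit.

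An element *involves* $t_j$ if it is not a unit times an element independent of $t_j$. Every nonzero nonunit involves some variable. Because degrees add in products, a divisor of a nonzero element independent of $t_j$ does not involve $t_j$.

We write

$$\Delta_p\sim V_p\,P_p\tag{3}$$

according to three types of spectrum.

*Type I: a single root, of multiplicity $n$.* Here $V_p=\prod_{i<j}(t_j-t_i)$ and $P_p=1$.

*Type II: simple roots whose differences generate a cyclic group $\nu\mathbb Z$.* The roots are $\lambda_1+k_i\nu$, with integers $0=k_1<\dots<k_n$ of greatest common divisor 1. Here

$$V_p=\prod_{i<j}(e^{\nu t_j}-e^{\nu t_i}),\qquad P_p=S(e^{\nu t_1},\dots,e^{\nu t_n}),$$

where $S(x)=\det[x_j^{k_i}]/\prod_{i<j}(x_j-x_i)$ is a Schur polynomial. Choosing the generator $-\nu$ changes both factors only by units.

*Type III: every other spectrum.* Here $V_p=1$ and $P_p=\Delta_p$.

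In all three types, a real zero of $V_p$ has two aliased coordinates.

Two published results will be used.

- **(F1)** [4], [13]. If $n\ge3$ and the integers $0=c_1<\dots<c_n$ have greatest common divisor $d$, then $\det[y_j^{c_i}]/\prod_{i<j}(y_j^d-y_i^d)$ is constant or irreducible in $\mathbb C[y_1,\dots,y_n]$.
- **(F2)** Bertini's theorem [5, Théorème 6.3]. If a morphism from a smooth irreducible complex variety to affine space has image of dimension at least 2, then the preimage of a general hyperplane is reduced and irreducible.

*Lemma 1:* Let $p,q$ be real monic polynomials of degree $n$.

(a) Either $P_p$ is a unit, or it is irreducible in $R_n$ and involves every variable.

(b) If $P_p\sim P_q$ and these are not units, then $q$ is a shift of $p$.

*Proof:* (a) Type I is immediate. In type II, choose the basis of $G$ so that $\nu=d\mu_1$ with $d$ a positive integer. If $n=2$, then $S=1$. Otherwise apply (F1) with $c_i=dk_i$ and $y_j=e^{\mu_1t_j}$. Adjoining further variables and inverting some of them leaves an irreducible polynomial irreducible or makes it a unit. Since $P_p$ is invariant under permutations of the variables, it involves all of them if it involves one.

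In type III we adapt the Bertini argument of [3]. Take $\varphi_1$ to be a pure exponential. The field generated by the ratios $\varphi_i/\varphi_1$ has transcendence degree at least 2. Indeed, if there is a multiple root, it contains $t$ and a nonconstant exponential. If there is none, it contains two exponentials with rationally independent exponents. By (F2), there is a nonempty Zariski-open cone $\Omega\subset E_p$ consisting of irreducible elements of $R_1$.

The morphism $Y^{n-1}\to E_p$, $x\mapsto\Delta_p(x,\cdot)$, meets $\Omega$. To see this, choose $t_1,\dots,t_{n-1}$ with independent vectors $\varphi(t_j)$, and take $f\in\Omega$ close to the nonzero function $\Delta_p(t_1,\dots,t_{n-1},\cdot)$. By Hurwitz's theorem, $f$ has complex zeros $\tilde t_j$ close to the $t_j$. The vectors $\varphi(\tilde t_j)$ are still independent, so $\Delta_p(\tilde t_1,\dots,\tilde t_{n-1},\cdot)$ is a nonzero multiple of $f$.

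Consequently $\Delta_p(x,\cdot)$ is irreducible for general $x\in Y^{n-1}$. A factor involving $t_n$ specializes to a nonunit for general $x$. So at most one irreducible factor of $\Delta_p$, counted with multiplicity, involves $t_n$. The same holds for each variable.

Now $\Delta_p$ has zeros, so it has an irreducible factor $Q$. If $Q$ involved only one variable, it would yield a nonunit of $R_1$ dividing every function $\Delta_p(t_1,\dots,t_{n-1},\cdot)$. These functions span $E_p$: take $n$ instants with $\Delta_p\ne0$ and omit one at a time. But $E_p$ contains the unit $\varphi_1$, so this is impossible.

Thus $Q$ involves two variables. Since $\Delta_p$ is antisymmetric, every pair of variables is then involved in a common irreducible factor. As each variable is involved in only one factor, $\Delta_p$ is irreducible and involves all variables.

(b) Neither polynomial is of type I. At the origin, $P_p$ vanishes in type III, and equals $S(1,\dots,1)>0$ in type II. So $p$ and $q$ have the same type.

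Suppose it is type II. Let $\Gamma$ be the group generated by the coordinates of the differences of the exponent vectors occurring in $P_p$. It is unchanged when $P_p$ is multiplied by a unit, and $\Gamma\subset\nu\mathbb Z$. The partition of $S$ has $l$ rows, with $1\le l\le n-1$. Filling each row $i$ with the entry $i$ gives a semistandard tableau, and changing the last entry of row $l$ to $l+1$ gives another. Thus $S$ has two monomials with ratio $x_{l+1}/x_l$, and $\Gamma=\nu\mathbb Z$. It follows that $p$ and $q$ have the same group $\nu\mathbb Z$, so $V_p\sim V_q$.

In either type we obtain $\Delta_q=Ce^{\ell\cdot t}\Delta_p$. Fixing the first $n-1$ variables and taking spans gives $E_q=e^{\ell_nt}E_p$, so $q(s)=p(s-\ell_n)$. Both polynomials have a real sum of roots, so $\ell_n$ is real. ∎

### 2.3 The Rigidity Problem

A *sheet* of $p$ is an analytically embedded open $(n-1)$-dimensional ball $H\subset\mathbb R^n$ on which $\Delta_p$ vanishes, and at no point of which two coordinates are aliased for $p$. There are no sheets when $n=2$.

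The passage from real zeros to algebra rests on Ax's theorem. The underlying principle, that exponential polynomials sharing a nonflat hypersurface of zeros share a factor, is known; compare [2].

- **(F3)** [1, Theorem 3]. Let $y_1,\dots,y_m$ be complex-valued analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ over $\mathbb C$ is at least $m$ plus the rank of the Jacobian of $(y_1,\dots,y_m)$.

*Lemma 2:* The elements of $R_n$ that vanish on a sheet $H$ of $p$ are exactly the multiples of $P_p$. In particular, no nonzero element independent of one of the variables vanishes on $H$.

*Proof:* We first show that $H$ lies in no affine hyperplane. Laplace expansion gives

$$\Delta_p(t)=\sum_\ell \pm\, e^{\ell\cdot t}\prod_{i<j,\ \ell_i=\ell_j}(t_j-t_i),\tag{4}$$

where $\ell$ runs over the distinct orderings of the multiset of roots.

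Restrict (4) to a line $t^0+z\theta$ whose direction $\theta\in\mathbb R^n$ has distinct coordinates. Each product becomes a nonzero polynomial in $z$. Choose a real-linear map $L:\mathbb C\to\mathbb R$ that separates the distinct roots. By the rearrangement inequality, exactly one ordering maximizes $L(\ell\cdot\theta)=\sum_j\theta_jL(\ell_j)$. Its exponential cannot cancel, so $\Delta_p$ is not identically zero on the line.

If $H$ lay in a hyperplane, $\Delta_p$ would vanish on that whole hyperplane by analyticity. The hyperplane could then contain no direction with distinct coordinates, so it would have the form $t_i-t_j=\tau$. The remaining coordinates are free on it, and the vectors $\varphi(t)$ span $\mathbb C^n$. This forces $\varphi(t_i)$ and $\varphi(t_j)$ to be proportional, contrary to the definition of a sheet.

It follows that the $gn$ functions $\mu_kt_j$ on $H$ are rationally independent modulo constants. Indeed, a relation would make a nonzero complex linear form constant on $H$, and its real or imaginary part would define a hyperplane containing $H$. The Jacobian of these functions has rank $n-1$.

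Let $I\subset R_n$ be the prime ideal of elements vanishing on $H$. By (F3),

$$\dim R_n/I\ \ge\ gn+n-1=\dim R_n-1,$$

so $I$ has height at most 1. Since $V_p$ has no zero on $H$, (3) gives $P_p\in I$. Thus $P_p$ is not a unit. By Lemma 1(a) it is irreducible, so $I=(P_p)$. The last assertion holds because $P_p$ involves every variable. ∎

Sheets arise from the zeros of perturbed oscillatory modes.

*Lemma 3:* Suppose that $p$ has a nonreal root and is not harmonic, and let $N\ge n$. Then $p$ has a sheet each of whose points consists of the first $n$ instants of a pathological sequence of $N$ instants.

*Proof:* Let $\sigma+\mathrm i\beta$ be a root with the largest imaginary part. The function $f_0=e^{\sigma t}\sin\beta t\in E_p$ has simple zeros at $j\pi/\beta$, $j=1,\dots,N$.

No two of the first $n$ zeros are aliased. Otherwise the roots would be simple and their differences would lie in $(2\mathrm i\beta/j)\mathbb Z$ for some $1\le j\le n-1$. Their imaginary parts lie in $[-\beta,\beta]$, so $n\le j+1$. Then $j=n-1$, and $p$ would be harmonic.

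For real $f\in E_p$ near $f_0$, these zeros continue to simple zeros $t_1(f)<\dots<t_N(f)$ that depend analytically on $f$. The first $n$ remain free of aliasing. The map $\Phi(f)=(t_1(f),\dots,t_n(f))$ has differential

$$\delta f\longmapsto\big(-\delta f(t_j)/\dot f(t_j)\big)_{j\le n}.$$

Its rank is therefore $\rho_p(\Phi(f))$, which is at most $n-1$.

Let $k$ be the maximal rank. By the constant rank theorem, the image of a suitable small open set is a $k$-dimensional analytic submanifold $\Sigma$ that is a graph over $k$ of the coordinates. It suffices to show that $k=n-1$.

Suppose $k\le n-2$. Let $J$ consist of those $k$ coordinates and one more. The projection $\Sigma_J\subset\mathbb R^J$ is a hypersurface, and on it the $k+1$ vectors $\varphi(t_j)$, $j\in J$, are dependent. Near a point of $\Sigma$, the cylinder $\Sigma_J\times\mathbb R^{n-k-1}$ therefore contains a sheet. The minor $\det[\varphi_i(t_j)]_{i\le k+1,\,j\in J}$ vanishes on this sheet. But it is a nonzero element of $R_n$ that omits a variable, contrary to Lemma 2. ∎

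*Theorem 1:* Let $p,q$ be real monic polynomials of the same degree $n\ge2$.

(a) If $\Delta_q$ vanishes on a sheet of $p$, then $q$ is a shift of $p$.

(b) Fix $N\ge n$. Then $p$ and $q$ have the same pathological sequences of $N$ instants if and only if both have real spectrum or $q$ is a shift of $p$.

*Proof:* (a) A sheet exists, so $n\ge3$. By Lemma 2, the prime element $P_p$ divides $V_qP_q$. It does not divide $V_q$, which is a product of factors in two variables each. So it divides $P_q$, and Lemma 1 gives first $P_p\sim P_q$ and then the conclusion.

(b) Sufficiency was noted in Section 2.1. Conversely, suppose that the pathological sequences coincide. Such sequences exist exactly when there is a nonreal root, as the zeros of $e^{\sigma t}\sin\beta t$ show. So we may assume that both polynomials have nonreal roots. If one of them is not harmonic, Lemma 3 and part (a) apply.

Suppose both are harmonic, with periods $\tau<\tau'$. Take the instants $0,\tau,\dots,(N-n+1)\tau$ together with $n-2$ generic ones. This sequence has $n-1$ classes modulo $\tau$ and at least $n$ modulo $\tau'$, so it is pathological for only one of the polynomials. Hence the periods agree, and $q$ is a shift of $p$. ∎

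### 2.4 General Criterion

The criterion comes from applying Theorem 1 to $p$ and $p^*$.

*Theorem 2:* For the system (1) with impulse inputs and any fixed $N\ge n$, the following are equivalent.

1. Every reachable sequence of $N$ instants is observable.
2. Every observable sequence of $N$ instants is reachable.
3. $r_R=r_O$ for every finite sampling sequence.
4. The spectrum of $A$ is real, or is symmetric about a vertical line, counting multiplicities.

Suppose these conditions fail, and consider the sequences of $n$ instants without aliasing. Among them, the unreachable ones and the unobservable ones each form a real analytic set of dimension $n-1$. The intersection of the two sets has dimension at most $n-2$.

*Proof:* Condition 4 implies 3 by (2) and Section 2.1, and 3 implies both 1 and 2.

Suppose 4 fails. Then $p$ has a nonreal root and is not harmonic, and $p^*$ is not a shift of $p$. By Theorem 1(a), $\Delta_{p^*}$ is nonzero at some point of the sheet given by Lemma 3. The corresponding sequence of $N$ instants has $\rho_{p^*}=n$ and $\rho_p<n$, so 1 fails. Exchanging $p$ and $p^*$ shows that 2 fails.

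The two sets in the last assertion are proper analytic subsets that contain sheets, so they have dimension $n-1$. If their intersection had dimension $n-1$, it would contain a sheet of $p$ on which $\Delta_{p^*}$ vanishes. This contradicts Theorem 1(a). ∎

Thus, apart from aliasing, the two properties either always fail together in $n$ steps or almost never do.

Every second-order system satisfies condition 4, which explains why the example in [6] shows no separation. A third-order system with a complex pair satisfies it only when all three poles have the same real part. In general, symmetry means that $p(s+\operatorname{tr}A/n)$ is an even or an odd polynomial. For $n\ge3$, a generic system with a nonreal pole therefore fails the criterion.

Consider now a zero-order hold. As in [6], the input is constant on each of $n$ intervals $[t_{j-1},t_j)$, where $t_0<\dots<t_n$. The outputs are read at $t_0,\dots,t_{n-1}$.

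*Corollary:* With a zero-order hold, $n$-step reachability and $n$-step observability of (1) are equivalent for all sequences if and only if the spectrum is real. If some pole is nonreal, there is a sequence that is observable and reachable by impulses at $t_0,\dots,t_{n-1}$, but is not reachable through the hold.

*Proof:* Put $q(s)=s\,p^*(s)$. Reachability through the hold fails exactly when, for some $w\neq0$, the function

$$t\longmapsto\int_{t_0}^t w'e^{A(t_n-v)}b\,dv$$

vanishes at $t_1,\dots,t_n$. These functions are precisely the nonzero elements of $E_q$ that vanish at $t_0$. So reachability through the hold is equivalent to

$$\Delta_q(t_0,\dots,t_n)\ne0.\tag{5}$$

For a real spectrum, both (5) and observability always hold.

Otherwise let $D=(\Delta_p\Delta_{p^*})(t_0,\dots,t_{n-1})$. This is a nonzero element of $R_{n+1}$ independent of $t_n$. If $q$ is not harmonic, Lemmas 3 and 2, applied in degree $n+1$, give an increasing sequence with $\Delta_q=0$ and $D\ne0$. If $q$ is harmonic with period $\tau$, choose $t_0<\dots<t_{n-1}<t_0+\tau$ with $D\ne0$, and put $t_n=t_0+\tau$. ∎

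In particular, the remark in [6] that a hold leaves the reachability criterion unchanged is valid for all sequences only when the spectrum is real.

## 3 The Size of the Separation

A simple example illustrates Theorem 2. Take a minimal realization with poles

$$\ln2,\qquad \tfrac12\ln2\pm\tfrac{3\pi}{4}\mathrm i,$$

and the sequence $T=\{0,1,3\}$. The matrix $M=e^A$ has eigenvalues $2$ and $-1\pm\mathrm i$, so

$$M^3=2M+4I.\tag{6}$$

The rows $c,cM,cM^3$ are therefore dependent.

Up to a common invertible factor, the reachability vectors are $M^3b,M^2b,b$. By (6) they span the same space as $b,Mb,M^2b$. This is the whole state space, because $M$ has distinct eigenvalues and $b$ has a nonzero component along each eigenvector. So the sequence passes the determinant test of [6] and is reachable, but it is not observable.

In this example the ranks differ by one. In general their ratio can be arbitrarily large, although each rank controls the other. The lower bound uses Ritt's theorem.

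- **(F4)** [14]. If the quotient of two finite sums $\sum C_ke^{\alpha_ks}$ with constant coefficients is entire, then it is itself such a sum.

*Theorem 3:* Consider real minimal SISO systems with impulse inputs.

(a) For every such system and every nonempty finite sampling sequence,

$$r_R\le\tfrac12\,r_O^2(r_O+1),\qquad r_O\le\tfrac12\,r_R^2(r_R+1).\tag{7}$$

(b) For every integer $d\ge2$, there are a system and a sequence with

$$r_O=\binom{d^2+d-1}{d-1},\qquad r_R\ge\frac{d+1}{2}\,r_O.\tag{8}$$

The same holds with the two ranks exchanged.

*Proof:* Replacing $p$ by $p^*$ exchanges the ranks, so one direction suffices in each part.

(a) We use the familiar rank bound for entrywise squared moduli (see, for example, [8]). Let $r=r_O$, and let $k$ be the number of distinct real parts $\sigma$ of the poles.

The restrictions to $T$ of the elements of $E_p$ form a space of dimension $r$. Their pairwise products span a space of dimension at most $r(r+1)/2$. This space contains the $k$ functions $e^{\lambda t}e^{\bar\lambda t}=e^{2\sigma t}$, which have rank $\min(k,N)$ on $T$. Hence

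$$\min(k,N)\le r(r+1)/2.\tag{9}$$

Write $p=\prod_\sigma p_\sigma$, where $p_\sigma$ collects the roots with real part $\sigma$. Each $p_\sigma$ is real and symmetric, so $\rho_{p_\sigma^*}(T)=\rho_{p_\sigma}(T)\le r$. Since $E_{p^*}=\bigoplus_\sigma E_{p_\sigma^*}$, we obtain $r_R\le kr$. Also $r_R\le N$. Thus $r_R\le r\min(k,N)$, and (9) gives (7).

(b) Choose rationally independent positive numbers $\tau_0,\dots,\tau_d$. Put $m=d^2$ and

$$T=\Big\{\sum_k a_k\tau_k:\ a_k\in\mathbb Z_{\ge0},\ \sum_k a_k=m\Big\},\qquad N=\binom{m+d}{d}.$$

Vectors in $\mathbb C^T$ correspond to homogeneous forms $U(x_0,\dots,x_d)$ of degree $m$. Write $U_\pm(s)=U(e^{\pm\tau_0s},\dots,e^{\pm\tau_ds})$. Pairing the vector with the mode $t^he^{\lambda t}$ on $\pm T$ gives the $h$th derivative of $U_\pm$ at $\lambda$. So, for any $p$,

$$N-\rho_p(\pm T)=\dim\{U:\ U_\pm/p\text{ is entire}\}.\tag{10}$$

Let $F(s)=\sum_k e^{\tau_ks}$. Take as $p$ the monic polynomial whose roots are the zeros of $F$ in $|s|\le K$, with their multiplicities. It is real, so $1/p$ has a real minimal realization. The spaces in (10) are finite-dimensional and decrease as $K$ grows. For large $K$ they therefore equal $\{U: U_\pm/F\text{ is entire}\}$.

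By (F4), this condition means that $U_\pm=FQ$ for an exponential sum $Q$. Terms of $Q$ with exponents outside the group $\sum_k\mathbb Z\tau_k$ contribute only exponents outside that group, so they can be discarded. The condition therefore says that $x_0+\dots+x_d$ divides $U(x_0^{\pm1},\dots,x_d^{\pm1})$ as a Laurent polynomial.

For the plus sign, this means that $U$ is a multiple of the linear form $\sum_kx_k$. For the minus sign, it means that $U$ is a multiple of the form $x_0\cdots x_d\sum_kx_k^{-1}$, of degree $d$. Neither form has a monomial factor, so the divisibility is that of ordinary polynomials. Counting multiples in (10) gives

$$r_O=N-\binom{m+d-1}{d}=\binom{m+d-1}{d-1}=\frac{N}{d+1},\qquad r_R=N-\binom md .$$

Finally,

$$\frac1N\binom md=\prod_{i=0}^{d-1}\frac{m-i}{m+d-i}\le\Big(\frac d{d+1}\Big)^d\le\frac12,$$

which gives (8). ∎

In these examples $\log r_O$ has order $d\log d$. The ratio $r_R/r_O$ is therefore at least a constant multiple of $\log r_O/\log\log r_O$.

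## 4 Conclusions

When one nonuniform clock serves both the impulse input and the output of a real minimal SISO system, reachability and observability are inseparable exactly for real spectra and for spectra symmetric about a vertical line. For $n$-step control through a zero-order hold, only real spectra remain. The reason is that the pathological sequences of a system with a nonreal pole determine its spectrum up to a shift, and so they detect the reversal of time.

A quantitative link between the two properties holds for every spectrum. Under impulse inputs, an observability rank of $r$ permits a reachability rank of at most $r^2(r+1)/2$. For infinitely many $r$, the reachability rank can be at least of order $r\log r/\log\log r$. The exact order between these bounds is not determined here.
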